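# A Sharp Regularization Threshold for Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel reinforcement learning fits a reward through the policy that responds to it. Gaur, Saxena and Aggarwal (2026) replace the usual Polyak–Łojasiewicz assumption by a Fisher gap $\lambda$ at initialization. They obtain $\widetilde O(\varepsilon^{-2})$ sample complexity when the reference-KL coefficient $\tau$ is large enough. Their proof needs $\tau\gtrsim H^6\lambda^{-2}$, where $H$ is the effective horizon. We determine the necessary and sufficient coefficient up to absolute constants. For their tied neural actors it is

$$\tau_\star\asymp H^{3/2}\lambda^{-1/2}+H^{5/4}\lambda^{-3/4}.$$

Below a constant multiple of $\tau_\star$, no finite sample budget guarantees even a constant gradient norm. This holds with one reward parameter, two actor parameters, Bradley–Terry loss, exactly representable values, and a unique analytic global response. Above a constant multiple of $\tau_\star$, $\widetilde O(\varepsilon^{-2})$ episodes suffice, with no dependence on the horizon, the gap, or any dimension. We also find the thresholds for log-linear and general smooth actors.

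## 1 Introduction

In bilevel reinforcement learning (BRL), the upper objective is evaluated at a policy trained on the current reward. Its gradient exists and can be estimated only if this policy depends stably on the reward. Every convergence analysis therefore needs a source of stability.

For tabular policies, the soft Bellman equation provides one (Yang et al., 2025). Analyses of parameterized policies usually assume it, through a Polyak–Łojasiewicz (PL) inequality or bounds on the response (Chakraborty et al., 2024; Gaur et al., 2025; Saxena et al., 2026).

Gaur, Saxena and Aggarwal (2026), henceforth GSA, derive stability from a condition that can be checked at the initial policy. They combine a Fisher gap with sufficiently strong KL regularization toward that policy. The coefficient $\tau$ stays in the objective, so its size limits how much the policy can learn. GSA note that their analysis cannot send $\tau$ to zero. It is not clear from their work whether this restriction comes from the method or from the problem.

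*How much regularization is needed before an initialization gap makes BRL learnable, and what can an algorithm achieve with less?*

We answer both parts.

- **A sharp threshold.** We identify the critical coefficient jointly in the horizon, the gap and the actor's nonlinearity, with no logarithmic loss.
- **Impossibility below it.** We construct instances that meet GSA's regularity, identifiability, excitation and realizability requirements, and on which no finite sample budget suffices. The learner may use a generative model and unlimited computation. In a related instance, no choice of radius makes the local response well posed.
- **Horizon-free episode complexity above it.** We give a matching positive result whose episode count is independent of $H$, $\lambda$ and both parameter dimensions.

| Work | Source of lower geometry | Condition on $\tau$ | Sample complexity |
|---|---|---|---|
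| Gaur et al. (2025) | Assumed PL | — | $\widetilde O(\varepsilon^{-3})$ |
| Saxena et al. (2026) | Assumed PL and bounded sensitivity | — | $\widetilde O(\varepsilon^{-2})$ |
| GSA | Initialization gap | $\tau\gtrsim H^6\lambda^{-2}$ | $\widetilde O(\varepsilon^{-2})$ for fixed $H,\lambda$ |
| This work | Initialization gap | $\tau\ge C\tau_\star$ | $\widetilde O(\varepsilon^{-2})$ episodes, uniformly in $H,\lambda$ |
| This work | Initialization gap | $\tau\le c\tau_\star$ | Infinite |

*Table 1. Guarantees for squared gradient norm $O(\varepsilon)$. The first two rows also carry approximation floors.*

## 2 Problem Formulation

**MDP and sampling access.** We use GSA's model. A discounted MDP has finitely many actions, an unknown transition kernel, a reset law $\rho$, and known rewards $r_x(s,a)$ indexed by $x\in\mathbb R^{d_x}$. The learner may reset, run policies and request feedback. Throughout, $H=(1-\gamma)^{-1}\ge2$ denotes the effective horizon.

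**Actor.** For $\alpha\in\mathbb R^r$, let $\pi_\alpha(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{F_\alpha(s,a)}$, where $F_0=0$. GSA's *tied* actor is

$$F_\alpha=2^{-1/2}\big(G_{\vartheta_0+\mathsf B\alpha/\sqrt2}-G_{\vartheta_0-\mathsf B\alpha/\sqrt2}\big),$$

where $G_\vartheta$ is a normalized network and $\mathsf B$ is an isometry. We write $\kappa_2$ and $\kappa_3$ for bounds on $D^2F_0$ and $D^3F$. A tied actor is odd in $\alpha$, so it has $\kappa_2=0$. A log-linear actor has $\kappa_2=\kappa_3=0$.

**Lower and upper objectives.** Define

$$g(x,\alpha)=(1-\gamma)\,\mathbb E_\alpha\sum_{t\ge0}\gamma^t\Big[-r_x(s_t,a_t)+\tau\log\frac{\pi_\alpha}{\pi_{\rm ref}}(a_t\mid s_t)\Big],\qquad f(x,\alpha)=\mathbb E_\alpha L(x;\boldsymbol\xi,Y).$$

Here $\boldsymbol\xi$ consists of $I$ independent trajectories of length $K$, and the label $Y$ has a fixed law given $\boldsymbol\xi$. The Bradley–Terry loss has $I=2$ and $L=\log(1+e^\Delta)-Y\Delta$, where $\Delta$ is the difference of the two reward sums.

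**Bilevel problem and stationarity target.** An instance is *well posed at radius $R$* if, for every $x$, the minimizer $\alpha^*(x)$ of $g(x,\cdot)$ on $\{\|\alpha\|\le R\}$ is unique, is interior, and has a positive definite Hessian. Then $\Phi(x)=f(x,\alpha^*(x))$ is differentiable. The goal is $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2=O(\varepsilon)$.

**Episodes.** An *episode* is a trajectory $(s_0,a_0,\dots,s_N,a_N)$ stopped at an independent time with $\Pr(N=n)=(1-\gamma)\gamma^n$. Its mean length is $H$. Put

$$R_x=r_x(s_N,a_N),\qquad \ell=\sum_{t\le N}\log\frac{\pi_\alpha}{\pi_{\rm ref}}(a_t\mid s_t),\qquad \mathcal K(\alpha)=\mathbb E_\alpha\ell,\qquad \beta=\frac\tau H.$$

Thus $\mathcal K$ is the KL divergence between episode laws, and

$$g(x,\alpha)=-\mathbb E_\alpha R_x+\beta\,\mathcal K(\alpha).\tag{1}$$

## 3 Proposed Approach

**Intuition for the threshold.** A bounded reward can move the actor a distance of order $1/(\beta\sqrt\lambda)$. The regularizer $\mathcal K$ can itself lose convexity, in three ways.

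1. A random walk of $H$ steps responds to a bias of order $H^{-1/2}$. Beyond that bias it exits early and stops paying KL cost.
2. The logit $\sqrt{\lambda/H}\,\alpha-\kappa_3\alpha^3$, used for $H$ steps, contributes Fisher information $\lambda$. Its KL cost returns to zero at $\alpha=(\lambda/H)^{1/4}\kappa_3^{-1/2}$.
3. The logit $\sqrt{\lambda/H}\,\alpha-\kappa_2\alpha^2$ does the same at $\alpha=\sqrt{\lambda/H}/\kappa_2$.

Comparing these distances suggests the definition

$$b=\max\Big\{\frac{H^{1/2}}{\lambda^{1/2}},\ \frac{\kappa_3^{1/2}H^{1/4}}{\lambda^{3/4}},\ \frac{\kappa_2H^{1/2}}{\lambda}\Big\},\qquad \tau_\star=Hb.\tag{2}$$

**The hard MDP.** Actions are $a=\pm1$, the reference policy is uniform, $x\in\mathbb R$ and $\alpha\in\mathbb R^2$. A state with *logit* $h$ has score $F=ah$. Its one-step KL cost is $k(h)=h\tanh h-\log\cosh h$. Fix $\omega\ge1$ and set

$$e_0=1,\qquad e_1(x)=\omega^{-2}\cos\omega x,\qquad e_2(x)=\omega^{-2}\sin\omega x.$$

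There are four kinds of state.

- The *start states* $(i,\sigma)\in\{1,2\}\times\{\pm1\}$ have logit $h_0(\alpha_i)$ and reward $\sigma$. The reset law is uniform on them.
- The absorbing *payoff states* $(j,\pm)$, $j\in\{0,1,2\}$, have logit zero and reward $\pm e_j(x)$.
- An absorbing *sink* has logit zero and reward zero.
- For each $i$, a *detour* is a finite set of zero-reward states with logit $h_1(\alpha_i)$. It can be left only for the sink.

From $(i,\sigma)$, action $a$ leads to $(j,\pm)$ with probability $(1\pm aq_{ij})/12$. It leads to detour $i$ with probability $\nu$, and otherwise to the sink. We will ensure $|q_{ij}|\le1/2$ and $0<\nu\le1/4$.

Let $D(\alpha_i)\ge0$ be the expected discounted KL cost of a detour, counted from entry. Let $z_i=\tanh h_0(\alpha_i)$ be the mean first action. Then

$$g=\frac12\sum_{i=1}^2\Big\{\beta\big[k(h_0(\alpha_i))+\gamma\nu D(\alpha_i)\big]-\frac{\gamma z_i}6\sum_jq_{ij}e_j(x)\Big\}.\tag{3}$$

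**The feedback.** Use the Bradley–Terry loss with $K=1$, so that $\Delta=\sigma^1-\sigma^2$. For a trajectory starting at $(i,\sigma)$, put $\chi=(-1)^{i+1}a_0$. Let

$$\Pr(Y=1\mid\boldsymbol\xi)=\tfrac12-\tfrac18\Delta(\chi^1+\chi^2).$$

We have $L=\log(2\cosh(\Delta/2))-(Y-\frac12)\Delta$. Also, $\Delta$ is independent of $(\chi^1,\chi^2)$ and $\mathbb E\Delta^2=2$. Hence

$$f=\text{const}+(z_1-z_2)/4.\tag{4}$$

**The matching algorithm.** Above the threshold we use implicit differentiation in coordinates that normalize the episode Fisher matrix. Appendix B.3 specifies the estimators.

> **Algorithm 1.** Use $\widetilde O(1/\varepsilon)$ outer steps and $\widetilde O(1/\varepsilon)$ episodes for each estimate.
>
> 1. If $b^{-2}\le\varepsilon$, run minibatch gradient descent on $f(\cdot,0)$ and return a uniformly random iterate.
> 2. Otherwise, estimate the reference episode Fisher matrix by $Q$. Return $x_0$ unless $Q\succeq\frac\lambda2I_r$. Write $\alpha=Q^{-1/2}y/b$.
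> 3. At each outer step, estimate the response by projected SGD, solve the implicit linear system by projected SGD, and update $x$ with the resulting gradient estimate.
> 4. Return a uniformly random outer iterate.

## 4 Theoretical Analysis

**Assumption A1 (actor regularity).** The score is $C^3$. For some $\kappa_2,\kappa_3\in[0,1]$, uniformly over states, actions and $\|\alpha\|\le1$,

$$\|DF_\alpha\|\le1,\qquad\|D^2F_0\|\le\kappa_2,\qquad\|D^3F_\alpha\|\le\kappa_3.$$

**Assumption A2 (initialization gap).** With $Z=DF_0$ and $\Sigma(s)=\operatorname{Cov}_{\pi_{\rm ref}(\cdot\mid s)}Z(s,\cdot)$, we have $\mathbb E_\rho\Sigma(s)\succeq\lambda I_r$.

**Assumption G (upper regularity).** The reward and loss are $C^2$ in $x$. The reward and its first two derivatives have norm at most $1$. The loss and its first two derivatives have norm at most $B_L$.

*Context.* After rescaling $\alpha$ and $g$ by constants, GSA's assumptions imply these with $\kappa_2=0$. Taking traces in A2 gives $r\lambda\le1$. GSA also require fourth-order derivative bounds, critic features with a uniformly positive definite occupancy Gram matrix (C1), and regularized values in the span of those features (C2). Our upper bound needs none of these, and our hard instances satisfy all of them.

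### 4.1 Main Result

**Theorem 4.1 (Sharp threshold).** There are absolute constants $c,C,\lambda_0>0$ such that the following hold for all $H\ge2$ and $\kappa_2,\kappa_3\in[0,1]$.

**(a)** Let $\tau\ge C\tau_\star$. Every instance satisfying A1, A2 and G is well posed at a radius $R\asymp1/(b\sqrt\lambda)$. For $\varepsilon\in(0,1/2]$, Algorithm 1 attains $\mathbb E\|\nabla\Phi(x_{\rm out})\|^2=O(\varepsilon)$ with $\widetilde O(\varepsilon^{-2})$ episodes and labels. The hidden factors are powers of $\log(1/\varepsilon)$ and constants depending only on $I,K,B_L$.

**(b)** Let $\lambda\le\lambda_0$, $0<\tau\le c\tau_\star$ and $M>0$. There is a family of finite Bradley–Terry instances with $d_x=1$ and $r=2$ that has three properties.

- Its members differ only in their transition probabilities. They satisfy A1, A2 and G with $B_L=3$. They also satisfy GSA's fourth-order bounds, C1 and C2, with common constants.
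- In every member, $g(x,\cdot)$ has a unique global minimizer, which has a positive definite Hessian and is bounded and analytic in $x$. It is the response at every radius at which the member is well posed. The objective $\Phi$ has stationary points.
- For every algorithm whose expected number of queries is bounded over the family, even with a generative model, some member has
$$\Pr\big(|\Phi'(x_{\rm out})|\ge M\big)\ge1/4.$$

**(c)** In the range of (b), some instance satisfying the same assumptions is not well posed at any radius.

In (b) and (c), the actor is GSA's tied $\tanh$ network if $\kappa_2=0<\kappa_3$, and is log-linear if $\kappa_2=\kappa_3=0$.

**Interpretation of the guarantee.** The thresholds for the three actor classes are as follows.

| Actor class | $(\kappa_2,\kappa_3)$ | Order of $\tau_\star$ |
|---|---|---|
| Log-linear | $(0,0)$ | $H^{3/2}\lambda^{-1/2}$ |
| Tied neural | $(0,1)$ | $H^{3/2}\lambda^{-1/2}+H^{5/4}\lambda^{-3/4}$ |
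| General smooth | $(1,1)$ | $H^{3/2}\lambda^{-1}$ |

Tying therefore gives a polynomial improvement over a general smooth actor. Making the network more nearly linear stops helping once $\kappa_3\le\sqrt{H\lambda}$.

The theorem also limits what any guarantee based on these assumptions can cover.

**Corollary 4.2 (Certified responses are small).** Let $\lambda\le\lambda_0$. Suppose that $\tau$ makes every instance satisfying A1, A2 and G well posed at some radius. Then every such response obeys

$$\mathcal K(\alpha^*(x))\le\frac{C}{rH},\qquad \mathbb E_{\alpha^*(x)}R_x-\mathbb E_0R_x\le\frac{C}{\sqrt{rH}}.$$

### 4.2 Proof outline

Appendix B follows six steps. Steps 1–3 prove (a). Steps 4–6 are independent of them and prove (b) and (c).

**1. Episode geometry.** Martingale moments and a Hellinger comparison show that the episode Fisher matrix is stable on a Fisher ellipsoid of radius $\asymp1/b$.

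**2. Curvature of the lower objective.** On this ellipsoid, the Fisher term dominates the Hessian when $\beta\gtrsim b$. Pinsker's inequality places the minimizer inside it.

**3. Episode complexity.** The response correction has size $O(1/b)$. This offsets the noise incurred in learning the response.

**4. Nonconvex detours.** After rescaling, the detour cost is close to one of four fixed nonconvex functions.

**5. The critical detour weight.** At a critical value of $\nu$, the lower Hessian first vanishes. A bounded reward can move the response to that point when $\beta\lesssim b$. A larger $\nu$ destroys well-posedness.

**6. Hiding the stationary points.** Just below the critical weight, $|\Phi'|$ is large outside arbitrarily narrow windows. An undetectably small change in the transitions moves those windows.

## 5 Conclusion

An initialization gap makes BRL uniformly learnable exactly when $\tau\gtrsim\tau_\star$. GSA's requirement on $\tau$ can be lowered to this order and no further. Guarantees for responses that move substantially from the reference policy need an additional assumption.

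The threshold is a worst-case statement, and particular instances can be benign far below it. Algorithm 1 uses inner loops and Hessian–vector products, and each episode costs about $H$ transitions on average. We do not show that GSA's single-loop method reaches the threshold, or that the exponent of $\varepsilon$ is optimal above it.

## Appendix A. Related Work

**Derived geometry in BRL.** The model, the tied actor and the idea of obtaining curvature from A2 are due to GSA. In their notation, the geometry proposition requires $\tau>4J_1/(\kappa R)$, where $J_1\asymp H$, $\kappa=\lambda/(4H)$ and $R\le\lambda/(2HL_K)$. At a fixed ambient radius their envelope $L_K$ has order $H^3$. This gives the order $H^6\lambda^{-2}$ quoted above. Their PL counterexamples use distant or degenerate parameters, and leave open when the response near a well-identified initialization is stable.

**Hardness of bilevel optimization.** Chen, Xu and Zhang (2024) show that a strictly convex lower problem of growing dimension can defeat zero-respecting algorithms. Bolte et al. (2024) exhibit pathological bilevel problems, and Jiang et al. (2025) study fold bifurcations of the response. It is thus known that degeneracy can cause hardness. Our contribution is to locate the regularization level at which it becomes possible in BRL, with a statistical lower bound in fixed dimension for all algorithms.

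Lower bounds such as those of Chen, Ji and Zhang (2025) take the lower condition number as given. That number is unbounded over our family, so Theorem 4.1(b) is consistent with results that assume a uniform PL or sensitivity constant.

**Techniques.** Comparing second and first derivatives of a log-likelihood goes back to Efron's (1975) statistical curvature. Localization in a Hessian ellipsoid is standard in self-concordant analysis (Ostrovskii and Bach, 2021). Algorithm 1 combines stochastic implicit differentiation (Ghadimi and Wang, 2018; Arbel and Mairal, 2022) with Fisher preconditioning (Kakade, 2001). The lower bound uses the classical gambler's-ruin generating function and Le Cam's two-point method.

## Appendix B. Main Results

Unless stated otherwise, $C$ and the constants in $\asymp$ are absolute, and $C$ may change between lines. Steps 1–3 and Steps 4–6 use some letters independently.

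### B.1 Episode geometry

Put $\varrho=1/(b\sqrt\lambda)$. Definition (2) gives

$$\varrho\le H^{-1/2},\qquad\kappa_3\varrho^2\le\sqrt{\lambda/H},\qquad\kappa_2\varrho\le\sqrt{\lambda/H}.\tag{5}$$

Let $\mathcal I=\mathbb E_0\sum_{t\le N}\Sigma(s_t)\succeq\lambda I_r$ and $\|v\|_\circ^2=v^\top\mathcal Iv$. Call $v$ *short* if $\|v\|_\circ\le1/b$. A short vector has $\|v\|\le\varrho$.

Subscripts $u,v,w$ denote directional derivatives in $\alpha$, and $L^p$ norms refer to episodes of $\pi_\alpha$. We may differentiate episode expectations term by term in $N$, because the derivatives given $N$ are bounded by polynomials in $N$.

**Proposition B.1.** There is an absolute $c_1>0$ such that the following hold for every sufficiently small $\delta_0<c_1$, with constants independent of $\delta_0$. Let $\mathcal E=\{\|\alpha\|_\circ\le\delta_0/b\}$.

1. If $\|\alpha\|\le c_1\varrho$, then $\mathcal K(\alpha)\asymp\|\alpha\|_\circ^2$ and $\mathbb E_\alpha\ell^2\le C\mathcal K(\alpha)$.
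2. If $\alpha\in\mathcal E$, then $\mathbb E_\alpha\ell_v^2\asymp\|v\|_\circ^2$ for every $v$.
3. If $\alpha\in\mathcal E$ and $u,v,w$ are short, then $\ell,\ell_u,\ell_u^2,\ell_{uv},\ell_{uvw}$ have $L^2$ norm at most $C/b$. Moreover, $\ell$, $\ell_{uvw}$, $\sup_u|\ell_u|$ and $\sup_u|\ell_{uv}|$ have $L^p$ norm at most $Cp^2$ for $p\ge2$. The suprema are over short $u$.

*Proof.* For a state–action function $h$, define the seminorm

$$[h]_\alpha^2=\mathbb E_\alpha\sum_{t\le N}\operatorname{Var}_{\pi_{\rm ref}(\cdot\mid s_t)}h(s_t,\cdot).$$

Then $[h]_\alpha\le\sqrt H\|h\|_\infty$ and $[Z^\top v]_0=\|v\|_\circ$. The term $t=0$ and A2 give $[Z^\top v]_\alpha\ge\sqrt\lambda\|v\|$.

Let $\|\alpha\|\le c_1\varrho$ with $c_1\le1/4$. By (5),

$$\|DF_\alpha-Z\|\le\tfrac12\sqrt{\lambda/H},\qquad|F_\alpha-Z^\top\alpha|\le\tfrac12\sqrt{\lambda/H}\,\|\alpha\|.$$

Hence $[F_\alpha]_\alpha\asymp[Z^\top\alpha]_\alpha$ and $[F_v]_\alpha\asymp[Z^\top v]_\alpha$.

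The statewise KL divergence is $k_\alpha(s)=\int_0^1y\operatorname{Var}_{\pi^{(y)}}(F_\alpha)\,dy$, where $\pi^{(y)}\propto\pi_{\rm ref}e^{yF_\alpha}$. All these tilts have density between $e^{-2}$ and $e^2$ relative to $\pi_{\rm ref}$, so their variances are comparable. Since $\ell_v$ is a martingale sum,

$$\mathcal K(\alpha)\asymp[Z^\top\alpha]_\alpha^2,\qquad\mathbb E_\alpha\ell_v^2\asymp[Z^\top v]_\alpha^2.$$

Lemma C.1(iii) gives

$$\big|[Z^\top v]_\alpha-\|v\|_\circ\big|\le\sqrt{2H\mathcal K(\alpha)}\,\|v\|.\tag{6}$$

For $v=\alpha$, the right side is at most $Cc_1[Z^\top\alpha]_\alpha$. Fixing $c_1$ small proves $\mathcal K\asymp\|\alpha\|_\circ^2$. For $\alpha\in\mathcal E$, the right side is at most $C\delta_0b^{-1}\sqrt{H/\lambda}\,\|v\|_\circ\le C\delta_0\|v\|_\circ$. This proves item 2.

Let a bar denote centering under $\pi_\alpha(\cdot\mid s)$, and take covariances under that law. The per-step terms of $\ell$ and its derivatives are

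$$\begin{aligned}
\ell:&\quad\overline F+k_\alpha,\\
\ell_u:&\quad\overline{F_u},\\
\ell_{uv}:&\quad\overline{F_{uv}}-\operatorname{Cov}(F_u,F_v),\\
\ell_{uvw}:&\quad\overline{F_{uvw}}-\operatorname{Cov}(F_{uv},F_w)-\operatorname{Cov}(F_{uw},F_v)-\operatorname{Cov}(F_{vw},F_u)-\mathbb E\big[\overline{F_u}\,\overline{F_v}\,\overline{F_w}\mid s\big].
\end{aligned}$$

The martingale part of $\ell$ has second moment $\asymp\mathcal K$. Since $k_\alpha\le C\varrho^2\le C/H$, Lemma C.1(i) bounds the second moment of the other part by $C\mathcal K$. This completes item 1.

For short directions, (5) gives

$$|F_u|\le H^{-1/2},\qquad|F_{uv}|,\ |F_{uvw}|\le\frac2{b\sqrt H}.$$

Put $V_u=\sum_{t\le N}\operatorname{Var}(F_u\mid s_t)$. Item 2 gives $\mathbb EV_u=\mathbb E\ell_u^2\le C/b^2$. Lemma C.1(i) then bounds the $L^2$ norms of $V_u$ and $\ell_u^2$ by $C/b$. The terms of $\ell_{uv}$ and $\ell_{uvw}$ are of three kinds.

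- The martingale parts have $L^2$ norm at most $\sqrt H\cdot2/(b\sqrt H)=2/b$.
- The sums of $\operatorname{Cov}(F_u,F_v)$ and of the third central moment are at most $V_u+V_v$ in absolute value.
- The remaining covariances sum to at most $C(N+1)/(bH)$ in absolute value.

This proves the $L^2$ bounds. Finally, all martingale increments are $O(H^{-1/2})$ and all other per-step terms are $O(H^{-1})$, uniformly over short directions. The supremum of a linear form over short $u$ is a Euclidean norm. Lemma C.1(ii) therefore gives the $L^p$ bounds. ∎

### B.2 Curvature of the lower objective

**Proposition B.2.** There is an absolute $\delta_0>0$ such that, if $\beta\ge Cb$, then $\nabla_\alpha^2g\asymp\beta\mathcal I$ on $\mathcal E$. The instance is well posed at radius $c_1\varrho$, and $\|\alpha^*(x)\|_\circ\le\delta_0/(4b)$.

*Proof.* Differentiating (1) twice and using $\mathbb E_\alpha\ell_v=0$ gives

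$$g_{vv}=\beta\,\mathbb E_\alpha\ell_v^2+\mathbb E_\alpha\big[(\beta\ell-R_x)(\ell_v^2+\ell_{vv})\big].$$

Let $\alpha\in\mathcal E$ and $\|v\|_\circ=1/b$. By Proposition B.1, the first term is $\asymp\beta/b^2$. By Cauchy–Schwarz, the absolute value of the second is at most

$$\Big(\frac{C\beta\delta_0}b+1\Big)\frac Cb\le C\Big(\delta_0+\frac b\beta\Big)\frac\beta{b^2}.$$

Taking $\delta_0$ and $b/\beta$ small proves the Hessian bound.

Any $\alpha$ with $g(x,\alpha)\le g(x,0)$ satisfies $\beta\mathcal K\le\mathbb E_\alpha R_x-\mathbb E_0R_x\le\sqrt{2\mathcal K}$, by Pinsker's inequality. Thus, for every $\beta>0$,

$$\mathcal K(\alpha)\le2/\beta^2,\qquad\mathbb E_\alpha R_x-\mathbb E_0R_x\le2/\beta.\tag{7}$$

Every minimizer on the ball of radius $c_1\varrho$ therefore has $\|\alpha\|_\circ\le C/\beta$, which is at most $\delta_0/(4b)$ when $\beta/b$ is large. The ellipsoid $\mathcal E$ lies inside that ball. Strong convexity on $\mathcal E$ gives uniqueness. ∎

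### B.3 Episode complexity

*Proof of Theorem 4.1(a).* Here constants may depend on $I,K,B_L$. The notation $\widetilde O$ hides powers of $\log(eb)$ and $\log(1/\varepsilon)$. Factors of the first kind will matter only when $b^2<1/\varepsilon$.

**Coordinates.** Let $\frac12\mathcal I\preceq Q\preceq2\mathcal I$. Write $\alpha=Q^{-1/2}y/b$ and $\tilde g=b^2g/\beta$. The ball $\mathcal Y=\{\|y\|\le\delta_0/2\}$ maps into $\mathcal E$ and contains the response $y^*(x)$ in its interior. On $\mathcal Y$ we have $\tilde g_{yy}\asymp I_r$. Unit directions in $y$ are short up to a factor $\sqrt2$.

With $\Lambda=\ell-R_x/\beta$ and derivatives of $\ell$ now taken in $y$,

$$\begin{aligned}
\tilde g_y&=b^2\,\mathbb E[\Lambda\nabla\ell],\\
\tilde g_{yy}w&=b^2\,\mathbb E[\ell_w\nabla\ell+\Lambda(\ell_w\nabla\ell+\nabla\ell_w)],\\
\tilde g_{xy}w&=-(b^2/\beta)\,\mathbb E[\ell_w\nabla_xR_x].
\end{aligned}\tag{8}$$

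To sample $f$, draw $I$ episodes. If all have length at least $K$, let $\tilde L$ be $\gamma^{-I(K-1)}$ times the loss on their first $K$ steps. Otherwise let $\tilde L=0$. Since $\gamma\ge1/2$, $\tilde L$ and its first two $x$-derivatives are $O(1)$. Also,

$$f=\mathbb E\tilde L,\qquad f_x=\mathbb E\nabla_x\tilde L,\qquad f_y=\mathbb E\Big[\tilde L\sum_{i=1}^I\nabla\ell^i\Big].\tag{9}$$

The integrands in (8) and (9) are our estimators.

**A product bound.** Suppose $\|X\|_{L^2}\le C/b$ and $\|X\|_{L^4}\le C$. Let $X'$ be a product of at most three variables with $L^p$ norms at most $Cp^2$. Hölder's inequality and interpolation, with $p=4+\log b$, give

$$\|XX'\|_{L^2}\le\|X\|_{L^2}^{1-4/p}\|X\|_{L^4}^{4/p}\|X'\|_{L^p}=\widetilde O(1/b).\tag{10}$$

By Proposition B.1, each of $\Lambda,\ell_u,\ell_{uv},\ell_{uvw}$, in unit directions, can serve as $X$ or as a factor of $X'$. The norms $\|\nabla\ell\|$ and $\|\nabla\ell_w\|$ can serve as factors of $X'$.

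**Derivative bounds.** A third directional derivative of $\tilde g$ in $y$ is $b^2$ times a fixed sum of expectations. Each expectation contains between two and four factors from $\Lambda,\ell_u,\ell_{uv},\ell_{uvw}$. Cauchy–Schwarz and (10) give $\|\tilde g_{yyy}\|=\widetilde O(1)$. Directly from Proposition B.1,

$$\|\tilde g_{xy}\|,\|\tilde g_{xxy}\|,\|\tilde g_{xyy}\|,\|f_x\|,\|f_{xx}\|=O(1),\qquad\|f_y\|,\|f_{xy}\|,\|f_{yy}\|=O(1/b).$$

Define

$$w(x,y)=\tilde g_{yy}^{-1}f_y,\qquad\Gamma(x,y)=f_x-\tilde g_{xy}w(x,y).$$

Implicit differentiation gives $\nabla\Phi(x)=\Gamma(x,y^*(x))$ and $\|D_xy^*\|=O(1)$. The bounds above give $\|w\|=O(1/b)$, $\|D_x\Gamma\|=\widetilde O(1)$ and $\|D_y\Gamma\|=\widetilde O(1/b)$. Consequently $\nabla\Phi$ is $\widetilde O(1)$-Lipschitz, and

$$\|\nabla\Phi(x)-f_x(x,0)\|=O(1/b).\tag{11}$$

**One gradient estimate.** Use three stages with $n$ fresh samples each.

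1. Run projected SGD on $\tilde g(x,\cdot)$ over $\mathcal Y$. By (10), the sampled gradient has second moment $\widetilde O(b^2)$. Fact C.2 gives $\mathbb E\|\hat y-y^*\|^2=\widetilde O(b^2/n)$. The resulting mean squared error in $\Gamma$ is $\widetilde O(1/n)$.
2. At $\hat y$, run projected SGD on $\frac12w^\top\tilde g_{yy}w-f_y^\top w$ over a ball of radius $O(1/b)$ that contains its minimizer. By (10), the sampled gradient has second moment $b^4\cdot O(b^{-2})\cdot\widetilde O(b^{-2})+O(1)=\widetilde O(1)$. Thus $\mathbb E\|\hat w-w(x,\hat y)\|^2=\widetilde O(1/n)$.
3. Average samples of $f_x-\tilde g_{xy}\hat w$ at $\hat y$. Each has second moment $O(1)$.

The result estimates $\nabla\Phi(x)$ with mean squared error $\widetilde O(1/n)$.

**Descent.** If $\nabla\Phi$ is $L_\Phi$-Lipschitz, a step of size $1/L_\Phi$ with gradient error $e$ satisfies

$$\Phi(x^+)\le\Phi(x)-\frac{\|\nabla\Phi(x)\|^2-\|e\|^2}{2L_\Phi}.$$

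After $T$ steps, a uniformly random iterate has expected squared gradient at most $4L_\Phi B_L/T$ plus the mean squared error.

If $b^{-2}\le\varepsilon$, apply this bound to $f(\cdot,0)$, with $O(1/\varepsilon)$ steps and batch size $O(1/\varepsilon)$. Equation (11) then gives the result. If $b^2<1/\varepsilon$, apply it to $\Phi$ with $n,T=\widetilde O(1/\varepsilon)$.

**Estimating $Q$.** This is needed only when $b^2<1/\varepsilon$. Average $\sum_{t\le N,\ t<T_1}\Sigma(s_t)$ over reference episodes, where $T_1=\lceil H\log(4H/\lambda)\rceil$. The omitted mean is at most $H\gamma^{T_1}I_r\preceq\mathcal I/4$. After conjugation by $\mathcal I^{-1/2}$, each sample has norm at most $T_1/\lambda$.

By Fact C.3, $O((T_1/\lambda)\log(2r/\varepsilon))$ episodes give an admissible $Q$ with probability at least $1-\varepsilon$. This count is $\widetilde O(1/\varepsilon)$, because $r\le H/\lambda\le b^2$. By (11), $\nabla\Phi=O(1)$ everywhere, so the failure event contributes $O(\varepsilon)$. ∎

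### B.4 Nonconvex detours

We now complete the MDP of Section 3. For an integer $m\ge1$, let $\phi_m(y)=\sqrt{6m}\tanh(y/\sqrt{6m})$, and let $\phi_\infty(y)=y$. Then $|\phi_m'|\le1$ and $|\phi_m'''|\le1/(3m)$. Set

$$h_0(\alpha)=\phi_m(\sqrt{2\lambda}\,\alpha).$$

This gives A2 with equality.

For constants $d,W>0$ chosen below, put $\zeta=\sqrt{2\lambda}\,d$ and use the coordinates $u_i=z_i/\zeta$. The map $\alpha_i\mapsto u_i$ is an analytic diffeomorphism onto an open interval $J$. Write $\alpha(u)$ for its inverse, and define

$$\mathsf A(u)=\frac{k(\operatorname{artanh}\zeta u)}{\zeta^2},\qquad\mathsf D(u)=\frac{D(\alpha(u))}W,\qquad\Psi_p=\mathsf A+p\,\mathsf D.$$

With $\nu=p\zeta^2/(\gamma W)$, equation (3) becomes

$$g=\frac{\beta\zeta^2}2\sum_{i=1}^2\big[\Psi_p(u_i)-v_i(x)u_i\big],\qquad v_i(x)=\frac\gamma{6\beta\zeta}\sum_jq_{ij}e_j(x).\tag{12}$$

Since $\mathsf A''=(1-\zeta^2u^2)^{-1}$ and $\mathsf D\ge0$, for $p\ge0$ we have

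$$\Psi_p(0)=0,\qquad\Psi_p(u)\ge u^2/2\quad\text{on }J.\tag{13}$$

The limiting detour costs are

$$\psi_1=\frac{u^2}2\Big(1-\frac{\cosh u}{\cosh\sqrt{u^2+2}}\Big),\qquad\psi_2=k(u),\qquad\psi_3=\frac{(u-u^3)^2}2,\qquad\psi_4=\frac{(u-u^2)^2}2.$$

**Lemma B.3.** Each $\psi_j$ satisfies $\psi_j''(0)>0$, $\inf\psi_j''<0$ and $\liminf_{|u|\to\infty}\psi_j''\ge0$. For $j=3,4$, we have $\inf\psi_j''\le-1/2$.

*Proof.* The last three cases follow from

$$\psi_2''=\operatorname{sech}^2u\,(1-2u\tanh u),\qquad\psi_3''=1-12u^2+15u^4,\qquad\psi_4''=1-6u+6u^2.$$

The function $\psi_1$ is even, and $\psi_1''(0)=1-1/\cosh\sqrt2>0$. For large complex $u$ with $|\arg u|\le\pi/4$, its ratio of hyperbolic cosines equals $e^{u-\sqrt{u^2+2}}$ up to an exponentially small error. Expanding gives

$$\psi_1(u)=\frac u2-\frac14-\frac1{6u}+O(|u|^{-2}).$$

Cauchy's estimate yields $\psi_1''(u)=-1/(3u^3)+O(u^{-4})$ for large real $u$. ∎

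**Lemma B.4.** For every $T,\eta>0$ there are $\lambda_0,C_0>0$ with the following property. For $\lambda\le\lambda_0$ and any $H,\kappa_2,\kappa_3$, one can choose $m,d,W$ and a detour such that:

- A1 holds, $\zeta\le C_0/b$, and $[-T,T]\subset J$.
- In $C^2[-T,T]$, $\mathsf A$ is within $\eta$ of $u^2/2$, and $\mathsf D$ is within $\eta$ of some $\psi_j$.
- $W=1$ if $j\le2$, and $W=64\zeta^2$ if $j\ge3$.

*Proof.* In each case below, $\zeta\le C_0/b\le C_0\sqrt\lambda$. As $\zeta\to0$, the interval $J$ exhausts $\mathbb R$. Also, $\mathsf A(u)\to u^2/2$ and $\alpha(u)/d\to u$, locally uniformly for complex $u$ and uniformly in $m$. It remains to check A1 and $\mathsf D$.

**Case 1: $b=\sqrt{H/\lambda}$ and $H\ge H_0$.** Here $H_0$ is a large constant depending on $T,\eta$. Let $n=\lceil\sqrt H\rceil$. The detour is a walk on $\{-n+1,\dots,n-1\}$, entered at $0$. The action is added to the position, and reaching $\pm n$ means entering the sink. Take $h_1=\phi_m$ with $m\ge1/\kappa_3$, where $m=\infty$ if $\kappa_3=0$. Then A1 holds. Set $d=1/n$ and $W=1$.

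Let $h$ be the logit and $S$ the exit time. The function $w(y)=e^{hy}\,\mathbb E_y\gamma^S$ satisfies

$$w(y+1)+w(y-1)=2\cosh(\xi)\,w(y),\qquad w(\pm n)=e^{\pm nh},\qquad\text{where }\cosh\xi=\frac{\cosh h}\gamma.$$

Taking its even part gives $w(0)=\cosh(nh)/\cosh(n\xi)$. Therefore

$$D=H\,k(h)\Big(1-\frac{\cosh nh}{\cosh n\xi}\Big).$$

As $H\to\infty$, we have $nh\to u$, $Hk(h)\to u^2/2$ and $n^2\xi^2\to u^2+2$. Here $\xi^2$ is analytic in $\cosh\xi-1$ near zero, and $\cosh n\xi$ is entire in $n^2\xi^2$. So $\mathsf D\to\psi_1$ uniformly on a complex neighborhood of $[-T,T]$, and hence in $C^2[-T,T]$.

**Case 2: $b=\sqrt{H/\lambda}$ and $H<H_0$.** The detour is one state that leads directly to the sink. Take $h_1=\phi_m$ with $m\ge1/\kappa_3$ large, and set $d=W=1$. Then $\zeta\le\sqrt{2H_0}/b$. As $m\to\infty$ and $\lambda\to0$, we have $\mathsf D=k(\phi_m(\alpha(u)))\to\psi_2$ in $C^2[-T,T]$.

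In the remaining cases the detour is one absorbing state, so $D=Hk(h_1)$. Set $W=64\zeta^2$ and $\epsilon_1=8\zeta/\sqrt H$, which gives $\mathsf D=k(h_1)/\epsilon_1^2$. As $\epsilon_1\to0$, $k(\epsilon_1y)/\epsilon_1^2\to y^2/2$ locally in $C^2$. It therefore suffices to identify the limit of $h_1(du)/\epsilon_1$.

**Case 3: $b=\kappa_3^{1/2}H^{1/4}\lambda^{-3/4}$.** Then $\kappa_3\ge\sqrt{H\lambda}$. Take $m=1$ and

$$\varsigma=\frac{\kappa_3^{1/3}}3,\qquad\delta=\frac{4\sqrt{3\lambda/H}}\varsigma,\qquad d=\frac{\sqrt\delta}\varsigma,$$

$$h_1(\alpha)=\sqrt{2/3}\,\big[\tanh(2\varsigma\alpha)-2\tanh((1-\delta)\varsigma\alpha)\big].$$

We have $\delta=O(\lambda^{1/3})$ and $\zeta\asymp1/b$. Both logits are odd, and

$$|h_1'|\le2\varsigma\le1,\qquad|h_1'''|\le20\varsigma^3\le\kappa_3,\qquad|h_0'''|\le(2\lambda)^{3/2}/3\le\kappa_3.$$

So A1 holds. Taylor expansion gives, locally in $C^2$,

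$$h_1(du)=2\sqrt{2/3}\,\delta^{3/2}\big(u-u^3+O(\delta)\big)=\epsilon_1\big(u-u^3+O(\delta)\big).$$

Thus $\mathsf D\to\psi_3$ as $\lambda\to0$.

**Case 4: $b=\kappa_2\sqrt H/\lambda$.** Take $m=\infty$, $d=32\sqrt{2\lambda/H}/\kappa_2$ and $h_1(\alpha)=\kappa_2\alpha(d-\alpha)/4$. Then $\zeta=64/b$. For small $\lambda$, the bounds of A1 hold on $\|\alpha\|\le1/\kappa_2$. We have $h_1(du)=\epsilon_1(u-u^2)$ exactly, so $\mathsf D\to\psi_4$. ∎

If $\kappa_2=0<\kappa_3$, only Cases 1–3 occur and we take $m$ finite. Lemma C.4 then realizes the actor as a tied network. If $\kappa_2=\kappa_3=0$, only Cases 1–2 occur and the actor is log-linear. The MDP has $O(\sqrt H)$ states in Case 1 and thirteen states otherwise.

### B.5 The critical detour weight

Let $\mu_j=-\inf\psi_j''>0$. By Lemma B.3, there is a $T_0$ such that $\psi_j''(u)>-\mu_j/2$ for all $j$ and $|u|\ge T_0$. Define the absolute constants

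$$V=1+\max_j\max_{|u|\le T_0}\big(|u|+3|\psi_j'(u)|/\mu_j\big),\qquad T=2V+5.$$

Apply Lemma B.4 with this $T$ and a sufficiently small absolute $\eta$.

**Lemma B.5.** There are $p^*\in(0,4/(3\mu_j)]$ and $u^*\in(-T_0,T_0)$ such that:

1. $\Psi_p''>0$ on $[-T,T]$ for $0\le p<p^*$. Also, $\Psi_{p^*}''\ge0$ there, with equality at $u^*$.
2. For $0\le p\le2p^*$, we have $\Psi_p''(0)>0$, and $|\Psi_p'|<V$ on $[-T_0,T_0]$.
3. For $0\le p\le p^*$ and $|v|\le V+2$, the function $\Psi_p(u)-vu$ has a unique minimizer $u_p(v)$ on $J$. This is its only critical point in $[-T,T]$.
4. Let $v^*=\Psi_{p^*}'(u^*)$. There is a finite $C_*$, depending on the detour, such that as $p\uparrow p^*$,
$$\Psi_p''(u_p(v))\le C_*(v-v^*)^{2/3}+o(1)\quad\text{uniformly for }v\in[v^*,v^*+2].$$

*Proof.* For small $\eta$, the ratio $-\mathsf D''/\mathsf A''$ is within $\mu_j/8$ of $-\psi_j''$ on $[-T,T]$. Its maximum is therefore at least $3\mu_j/4$ and is attained at some $u^*\in(-T_0,T_0)$. Let $p^*$ be the reciprocal of this maximum. This gives item 1. Item 2 follows from $\psi_j''(0)>0$, the bound $2p^*<3/\mu_j$, and the definition of $V$.

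By (13), $\Psi_p(u)-vu$ is positive for $|u|>2V+4$ and vanishes at zero. Its minimizers thus lie in $(-T,T)$. It is strictly convex on $[-T,T]$, also when $p=p^*$, because $\Psi_{p^*}''$ is analytic, nonnegative and positive at zero. This proves item 3.

The interior zero $u^*$ of $\Psi_{p^*}''$ has some even order $2l\ge2$. Near $u^*$, the function $\Psi_{p^*}''$ is therefore comparable to $|\Psi_{p^*}'-v^*|^{2l/(2l+1)}$. The exponent is at least $2/3$. With compactness away from $u^*$, this proves item 4 at $p=p^*$. Uniqueness makes $u_p(v)$ jointly continuous in $(p,v)$, and uniform continuity gives the $o(1)$ term. ∎

**The parameters are admissible.** Let $0<p\le2p^*$. If $W=1$, then $\nu=O(\lambda)\le1/4$ after reducing $\lambda_0$. If $W=64\zeta^2$, then $p\le16/3$ and $\nu\le1/6$.

Below we only use coefficients with $|q_{ij}|\le6\beta\zeta(V+1)/\gamma$. Since $\zeta\le C_0/b$, they are at most $1/2$ provided that

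$$\frac\tau{\tau_\star}=\frac\beta b\le c:=\frac1{24C_0(V+1)}.$$

This is the only use of the upper bound on $\tau$.

**The assumptions hold.** We have checked A1 and A2. Assumption G holds with $B_L=3$ for every $\omega\ge1$. Reward derivatives through order four are at most $\omega^2$, and the actor is analytic.

Use state–action indicators as critic features, so that C2 is automatic. Suppose $p\ge p^*/2$ and $|q_{ij}|\le1/2$. On any bounded actor neighborhood, every state–action pair then has occupancy bounded below independently of $p$ and $q$. This gives C1 with a common constant.

*Proof of Theorem 4.1(c).* Take $p=2p^*$ and $\omega=1$, and choose $q$ so that $v_i(x)=V\sin x$. Suppose the instance is well posed at some radius. The response coordinate $u_1(x)$ is then continuous, vanishes at $x=0$, and locally minimizes $\Psi_p(u)-V\sin(x)\,u$.

We have $u^*\ne0$ by item 2. Assume $u^*>0$, since the other case is symmetric under $(x,u)\mapsto(-x,-u)$. Let $x$ increase from $0$ to $\pi/2$. The response cannot reach $u^*$, because $\Psi_p''(u^*)=-\mathsf A''(u^*)<0$. It cannot become negative, because $\Psi_p'<0$ immediately to the left of zero. Hence $u_1(\pi/2)\in[0,u^*)$, where $\Psi_p'<V$. This contradicts stationarity. ∎

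*Proof of Corollary 4.2.* Part (c) forces $\beta>cb\ge c\sqrt{H/\lambda}\ge c\sqrt{rH}$. Apply (7). ∎

### B.6 Hiding the stationary points

*Proof of Theorem 4.1(b).* The quantities $\zeta,p^*,v^*,C_*$ do not depend on $\omega$. Fix $\omega\ge1$ with $\zeta\omega^{1/3}\ge8C_*M$. Index the family by $p\in[p^*/2,p^*)$ and $\theta\in[0,1]$, with

$$(q_{i0},q_{i1},q_{i2})=\frac{6\beta\zeta}\gamma\big(v^*+\omega^{-2},\ (-1)^i\cos\theta,\ (-1)^i\sin\theta\big).$$

Only transition probabilities depend on $(p,\theta)$. Writing $\varphi=\omega x-\theta$, equation (12) gives

$$v_1=v^*+\omega^{-2}(1-\cos\varphi),\qquad v_2=v^*+\omega^{-2}(1+\cos\varphi).$$

**The response.** By Lemma B.5, the unique global minimizer is $u_i=u_p(v_i(x))$. It is bounded and has a positive definite Hessian. The implicit function theorem shows that it is analytic in $x$.

Now consider an interior minimizer on any ball centered at zero. Setting one coordinate to zero stays in the ball, so each summand in (12) is nonpositive. Thus $|u_i|<T$, and stationarity identifies the point with the global minimizer.

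**The gradient is large outside narrow windows.** By (4), $\Phi=\text{const}+\zeta(u_1-u_2)/4$. Therefore

$$\Phi'(x)=\frac{\zeta\sin\varphi}{4\omega}\Big(\frac1{\Psi_p''(u_1)}+\frac1{\Psi_p''(u_2)}\Big).$$

In particular, $\Phi'$ vanishes when $\sin\varphi=0$. For one of the two indices,

$$v_i-v^*=\omega^{-2}(1-|\cos\varphi|)\le\omega^{-2}\sin^2\varphi.$$

Item 4 of Lemma B.5 and the inequality $|\sin\varphi|^{4/3}\le|\sin\varphi|$ give

$$|\Phi'(x)|\ge\frac{\zeta|\sin\varphi|}{4\omega\big(C_*\omega^{-4/3}|\sin\varphi|+o(1)\big)}\qquad(p\uparrow p^*),$$

uniformly in $x$ and $\theta$. By the choice of $\omega$, for every $\eta'>0$ there is a $p\in[p^*/2,p^*)$ such that, for all $x$ and $\theta$,

$$|\sin(\omega x-\theta)|\ge\eta'\quad\Longrightarrow\quad|\Phi'(x)|\ge M.\tag{14}$$

**Two indistinguishable members.** Let $n_{\max}\ge1$ bound the algorithm's expected number of queries. Put $\theta_1=1/(2n_{\max})$, and choose $p$ so that (14) holds with $\eta'=\sin(\theta_1/2)$. Consider the members $(p,0)$ and $(p,\theta_1)$.

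By (14), an output with $|\Phi'|<M$ must have $\omega x-\theta$ at distance less than $\theta_1/2$ from $\pi\mathbb Z$. No $x$ does this for both members.

Their reset laws, rewards and feedback laws coincide. Their transition laws differ by at most $\theta_1$ in total variation at every state–action pair. Couple the two runs query by query, using the same internal randomness. The probability that they ever differ is at most $n_{\max}\theta_1=1/2$. When they agree, the common output has $|\Phi'|\ge M$ on at least one member. The two failure probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎

## Appendix C. Supporting Results

### C.1 Episode moments

We use the following inequality of Burkholder (1988). If $X$ is a sum of Hilbert-space-valued martingale differences $\xi_t$ and $p\ge2$, then

$$\|X\|_{L^p}\le(p-1)\Big\|\big(\textstyle\sum_t\|\xi_t\|^2\big)^{1/2}\Big\|_{L^p}.$$

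**Lemma C.1.** Let $U=\sum_{t\le N}h(s_t,a_t)$ with $0\le h\le d^2$. Let $X=\sum_{t\le N}\xi(s_t,a_t)$, where $\xi$ takes values in a Euclidean space, has norm at most $d$, and is centered under $\pi_\alpha(\cdot\mid s)$. Then:

(i) $\mathbb E_\alpha U^2\le2Hd^2\,\mathbb E_\alpha U$ and $\mathbb E_\alpha\|X\|^4\le CHd^2\,\mathbb E_\alpha\|X\|^2$.

(ii) $\|U\|_{L^p}\le CpHd^2$ and $\|X\|_{L^p}\le Cp^2\sqrt H\,d$ for $p\ge2$.

(iii) $\big|\sqrt{\mathbb E_\alpha U}-\sqrt{\mathbb E_0U}\big|\le\sqrt{2Hd^2\,\mathcal K(\alpha)}$.

*Proof.* We have $U^2\le2d^2\sum_{t\le N}h(s_t,a_t)(N-t+1)$. Given $N\ge t$ and the trajectory, $N-t+1$ has mean $H$. This proves the first bound in (i). For the second, apply Burkholder's inequality with $p=4$, and then the first bound with $h=\|\xi\|^2$.

Part (ii) follows from $\|N+1\|_{L^p}\le CpH$ and Burkholder's inequality.

For (iii), let $p_\alpha$ and $p_0$ be the episode densities. Factor their difference as a difference of squares. Cauchy–Schwarz and $\int(\sqrt{p_\alpha}-\sqrt{p_0})^2\le\mathcal K$ give

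$$|\mathbb E_\alpha U-\mathbb E_0U|\le\sqrt{\mathcal K}\Big(\sqrt{\mathbb E_\alpha U^2}+\sqrt{\mathbb E_0U^2}\Big).$$

Apply (i) under both policies and divide by $\sqrt{\mathbb E_\alpha U}+\sqrt{\mathbb E_0U}$. If that sum is zero, the claim is immediate. ∎

### C.2 Optimization and concentration tools

**Fact C.2** (Rakhlin et al., 2012, Lemma 1). Suppose a function is $\mu$-strongly convex on a closed convex set, and its unbiased stochastic gradients have second moment at most $G^2$. Then the $n$th iterate of projected SGD with steps $1/(\mu t)$ has mean squared distance at most $4G^2/(\mu^2n)$ from the minimizer.

**Fact C.3** (matrix Chernoff bound; Tropp, 2012). Consider $n$ i.i.d. positive semidefinite $r\times r$ matrices with norm at most $B$ and mean between $\frac34I_r$ and $I_r$. Their average lies between $\frac12I_r$ and $2I_r$ with probability at least $1-2re^{-c'n/B}$, for an absolute $c'>0$.

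### C.3 Realization by the tied architecture

**Lemma C.4.** For finite $m$, the actors in Cases 1–3 of Lemma B.4 are tied networks in GSA's sense, with one hidden $\tanh$ layer and inputs bounded by an absolute constant.

*Proof.* Index six input coordinates $\iota_{ij}$ by $i\in\{1,2\}$ and $j\in\{1,2,3\}$. Index $3m$ hidden units by $(j,l)$ with $1\le l\le m$. With an all-ones readout and weight matrix $\vartheta$, GSA's branch network is

$$G_\vartheta=(3m)^{-1/2}\,\mathbf 1^\top\tanh(\vartheta\iota/\sqrt6).$$

Take $\vartheta_0=0$. Let $\mathsf B\alpha$ put weight $\alpha_i/\sqrt{3m}$ on the edge from input $(i,j)$ to each unit $(j,l)$, and zero elsewhere. This map is an isometry into the Frobenius norm. The tied score is

$$F_\alpha=\sqrt{\frac{2m}3}\,\sum_{j=1}^3\tanh\Big(\frac{\alpha_1\iota_{1j}+\alpha_2\iota_{2j}}{6\sqrt m}\Big).$$

In a state whose logit depends on $\alpha_i$, set the other row of $\iota$ to zero. The row $\iota_{i\cdot}=\sqrt6\,\sigma'a\,(1,1,1)$ gives $F_\alpha=a\,\phi_m(\sigma'\alpha_i)$. We use $\sigma'=\sqrt{2\lambda}$ in start states, and $\sigma'=1$ in the detours of Cases 1–2. For $m=1$, the row $\iota_{i\cdot}=6\varsigma a\,(2,\delta-1,\delta-1)$ gives the detour score of Case 3. Zero input gives the zero logit of the payoff states and the sink. ∎
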